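# CORRECT CAUSAL KNOWLEDGE CAN DEFEAT THE GREEDY REFINEMENT OF BAYESIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

[Williamson 2001] proposes that a Bayesian network be built in two stages. An agent first draws the causal arrows she knows. She then refines her network by repeatedly adding the arrow of greatest conditional mutual information. Williamson proves that no addition increases the cross entropy distance from the objective distribution. One would like two further guarantees: that nearly complete knowledge leaves little refinement to do, and that correct knowledge leads to a result not much worse than ignorance does.

I show that neither guarantee is available. In all my examples the objective network has bounded degree, and its $N$ variables take a bounded number of values (more than two). Its distribution is positive and faithful to its graph. The agent's arrows are all true, and her weights are exact. Moreover, if she ignores her knowledge and starts with no arrows, the greedy algorithm finds the true graph without one wrong step.

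After fixing terms in §1, I give a general construction in §2. In §3 I apply it to nearly complete knowledge. One missing arrow is always repaired in a single step. But with two arrows missing from a network with at most $k\ge2$ parents per node, the algorithm may need about $(1-1/k)N$ parents at some node before it removes even a fixed small fraction of the error. It may need about $1-1/k$ of all possible arrows before it is exact.

In §4 I turn to less complete knowledge. Knowing a single true arrow can leave all but an arbitrarily small fraction of the error of total ignorance in place until order $N^2$ arrows have been added. For other networks, knowing a random half of the true arrows very probably leaves an error of order $N$ for just as long. Finally, §5 shows that two missing arrows can also drive the forward phase of greedy equivalence search to order $N^2$ arrows.

## 1 ADDING ARROWS

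Let the objective distribution $p^*$ be determined by a Bayesian network on a dag $G^*$, whose arrows I call *true*. Any dag $G$ on the same nodes, supplied with conditional probabilities from $p^*$, determines a distribution $p_G$. Its cross entropy distance from $p^*$ is

$$d(G)=\sum_y H\big(y\mid \mathrm{pa}_G(y)\big)-H(p^*),\tag{1}$$

where entropies are in bits. The *weight* of a new arrow $x\to y$ is $I(x;y\mid \mathrm{pa}_G(y))$. Adding the arrow reduces $d$ by exactly its weight. I identify a graph with its set of arrows, so that $\emptyset$ is the discrete graph.

A new arrow is *admissible* if adding it preserves acyclicity and any complexity constraints in force. Throughout, I assume that the constraints are preserved by deleting arrows, and that they allow every dag with at most $k+1$ parents per node, where $k$ is the largest number of parents in $G^*$. This covers unconstrained search. It also covers Williamson's constraint $\mathcal C_1$ with any bound $K\ge k+1$ on the number of parents, and his constraint $\mathcal C_2$ with any bound $\kappa$ on size above a suitable multiple of $N$.

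A *run* from $G_0$ adds a heaviest admissible arrow at each step, for as long as there is one. Ties go to an arrow which allows the heaviest next arrow, and remaining ties are broken arbitrarily. Williamson handles ties by keeping all the tied graphs and discarding those which later fall behind. Every graph that survives his procedure is produced by a run, so results about all runs apply to it.¹

There are two easy upper bounds. First, an unconstrained run reaches $d=0$ by the time its graph is complete, with $\binom N2$ arrows and at most $N-1$ parents per node. The second is this.

**ONE MISSING ARROW**
*If $G_0$ is $G^*$ with one arrow deleted, every run from $G_0$ has $d=0$ after one step.*

**Proof.** The missing arrow is admissible and has weight $d(G_0)$. The arrow chosen is at least as heavy, and $d$ is never negative. ∎

A distribution is *faithful* to $G^*$ if its conditional independencies are just those given by d-separation in $G^*$. Faithfulness implies Williamson's dependence principle. Almost every probability specification on a given dag is positive and faithful [Meek 1995].

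Call a network *learnable* if its distribution is positive and faithful and every run from $\emptyset$ passes through $G^*$. Call a family of networks *bounded* if its degrees and numbers of values are bounded independently of $N$.

I shall use two standard facts about d-separation [Pearl 1988].

- **(D1)** If $x$ precedes $y$ in an ancestral ordering of $G$ and they are not adjacent, then they are d-separated in $G$ by the other predecessors of $y$.
- **(D2)** If $d(G)=0$ and $p^*$ is faithful to $G^*$, then every d-separation in $G$ holds in $G^*$.

Greedy search is known to be fallible.² The question here is whether correct knowledge can *cause* it to fail, and how badly. Experiments have tended to find such knowledge helpful, and I know of no earlier lower bound on the harm it can do.³

> ¹ The use of mutual information weights goes back to [Chow & Liu 1968]. For other approaches to refining an existing network see [Buntine 1991] and [Lam & Bacchus 1994].
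>
> ² [Chickering et al. 2004] show that structure learning is NP-hard even in the large-sample limit. [Nandy et al. 2018], §3, give a four-variable example on which hill climbing is inconsistent. [Zhou & Chang 2021], §3.4, give small examples of local optima created by degree constraints.
>
> ³ See [Constantinou et al. 2021], and [Hasan & Gani 2023], who report that every amount of prior knowledge they tried did better than none. [Ejaz & Bareinboim 2025] give a consistent variant of equivalence search that can be guided by prior assumptions.

## 2 NETWORKS WITH TRAPS

The construction has two ingredients. A *scaffold* leads the algorithm through the true arrows in a prescribed order. A *trap* makes one false arrow attractive as soon as a certain true arrow is present. An ignorant agent finds that true arrow last, when the false one would close a cycle. An agent who knows it from the outset may add the false arrow while she still can.⁴

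### 2.1 Layers

Each variable will be a tuple. A *layer* gives one component to each of certain nodes, its *holders*, and is itself generated by a network on $G^*$. Different layers are independent. The resulting distribution $p^0$ is therefore determined by a network on $G^*$. Every weight, and every value of $d$, is a sum of non-negative contributions from the layers.

The graph $G^*$ will always contain nodes $a,a',c$. The only arrows at $a$ and $a'$ are $e_1=(a\to c)$ and $e_2=(a'\to c)$, and $c$ has no other parents. Every node $x$ other than $a,a'$ has a designated parent $x^-$, with $c^-=a$. The arrows $x^-\to x$ form the *backbone*. I require that

$$\text{if }x\to y\text{ is true and }x\ne a,a',\text{ then }x^-\text{ is not a true parent of }y.\tag{2}$$

By acyclicity, $x^-$ and $y$ are then not adjacent in $G^*$.

**Circuits.** A *circuit* is a layer with values in $\mathbb F_2$ or $\mathbb F_3$ whose holders are *inputs* or *gates*. The inputs are independent and uniform. A gate is the sum of its *operands*, which are those of its true parents that are holders. There must be at least two operands. Each holder thus has a linear form in the inputs, which will always be non-zero.

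A circuit contributes to the weight of $x\to y$ exactly when the form of $y$ is spanned by those of $x$ and the current parents of $y$, but not by those of the parents alone. The contribution is then $1$ or $\log3$, according to the field. I use two kinds of circuit.

- A circuit is *plain* if two conditions hold for each holder $y$. First, the only linear relation among the forms of $y$ and its true parents is the one defining $y$, if $y$ is a gate, and there is none if $y$ is an input. Second, no other holder has its form in their span.
- A *trap* is a circuit over $\mathbb F_2$ with distinct forms, in which each gate has two operands. No input has a holder as a true parent, except for one true arrow $s\to t$ between inputs, called the *trigger*. Some gate $v$, not adjacent to $t$ in $G^*$, has the form $s+t$. The node $t$ belongs to no other circuit. The false arrow $v\to t$ is the *decoy*.

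Since the form of $v$ involves $t$, there is a path of operand arrows from $t$ to $v$. No operand arrow is a trigger. The *basic trap* has inputs $r,s,t$ and gates

$$f=r+s,\qquad g=r+t,\qquad v=f+g.$$

Every example also includes the plain circuit $c=a+a'$ over $\mathbb F_2$.

Call a dag *regular* if it consists of true arrows and decoys, each decoy accompanied by its trigger. Regular dags have at most $k+1$ parents per node, so they satisfy the constraints. Call a new arrow *loud* if some circuit contributes to its weight.

In a regular dag the loud arrows are precisely

- the true arrows which supply the last missing operand of a gate, and
- the missing decoys whose triggers are present.

For plain circuits this follows from the definition. In a trap the holders are pairwise independent, so a holder with no holder among its current parents gains nothing. A holder $y$ with one such parent $x$ gains only from the unique holder with form $x+y$. This is the other operand if $y$ is a gate, and it is $v$ if $y=t$. A holder with two such parents is already determined.

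In particular, loud arrows weigh at least $1$, and no loud arrow enters a parentless node.

**The scaffold.** List the true arrows as $e_1,e_2,\dots,e_L$. The triggers must come last, and each arrow out of a node $x\neq a,a'$ must come after $x^-\to x$. Choose *priorities*

$$4>\omega_1>\dots>\omega_L>\omega_{L+1}=0,\qquad \omega_1<\omega_2+\tfrac12.$$

Choose $\eta>0$ so that $L\eta$ is less than $\frac14$ and less than every $\omega_i-\omega_{i+1}$. For each $e_i=(x\to y)$ add the following layers:

- a quantity of entropy $\omega_i$, with at most 16 values, generated at $x$ and copied by $y$;
- if $i\ge3$, a bit of entropy $\eta$, generated at $x^-$ and copied by $x$ and then by $y$.

Such a layer contributes its entropy to an arrow if both ends hold it and no current parent of the head holds it. Otherwise it contributes nothing. So an arrow which is not loud weighs at most $L\eta$ plus the priority of the true arrow, if any, joining its ends. If $G^*$ has bounded degree, each node holds boundedly many scaffold layers.

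### 2.2 Controlling the Algorithm

The distribution $p^0$ is not positive, so I take $p^*$ to be given by a nearby positive and faithful specification on $G^*$. There are finitely many dags, and entropy is continuous. We may therefore take $p^*$ so close that every strict inequality between arrow weights under $p^0$ also holds under $p^*$. An arrow chosen in a run for $p^*$ is then also a heaviest admissible arrow for $p^0$.

All calculations of weights and of $d$ below are made for $p^0$, and 'loud' always refers to $p^0$. The numerical bounds claimed for $d$ are strict, so they too pass to $p^*$.

**CONTROL OF A RUN**

*(i) Suppose a run is at a regular dag $G$, and the first arrow of the list missing from $G$ is admissible. Then the run adds either that arrow or a loud one.*

*(ii) Every run from $\emptyset$ passes through $G^*$, so the network is learnable.*

*(iii) Suppose there is one trap and all priorities are below $\frac12$. Let $G^\dagger$ be a dag consisting of an initial segment of the list, the trigger and the decoy. Suppose that, for each gate, $G^\dagger$ contains all or none of the operand arrows. Then every run from a subgraph of $G^\dagger$ containing the trigger passes through $G^\dagger$.*

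**Proof.** (i) Let $e_i=(x\to y)$ be the first missing arrow. It weighs at least $\omega_i$. An admissible arrow which is not loud, and which joins a different pair of nodes, weighs at most $\omega_{i+1}+L\eta<\omega_i$. It remains to exclude $y\to x$. This is not loud, being neither true nor a decoy.

By (2), a three-node scaffold layer held by both $x$ and $y$ has as its third holder either $x^-$ or a true child of $y$. Neither is a true parent of $y$. Neither can be the tail of a decoy into $y$, since such a tail is a descendant of $y$ in $G^*$ that is not adjacent to it. Hence $e_i$ collects every scaffold layer common to $x$ and $y$.

If $i\ge3$ then $x^-\to x$ is present. So $y\to x$ misses the layer held by $x^-,x,y$, and is strictly lighter than $e_i$. If $i\le2$ and the other arrow into $c$ is present, then $e_i$ is loud and is again strictly heavier than its reverse.

The remaining case is that $i=1$ and both $a$ and $c$ are parentless. Then $a\to c$ and $c\to a$ have the same weight under every distribution. Suppose they are heaviest. After $a\to c$, the arrow $e_2$ is admissible and weighs at least $1+\omega_2$. After $c\to a$, an arrow into $a$ weighs at most $1$, because $c$ holds all the scaffold layers of $a$. Any other admissible arrow was admissible before, with the same weight, and so weighs at most $\omega_1+L\eta<1+\omega_2$. The tie rule therefore rejects $c\to a$.

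(ii) While the graph is a proper subgraph of $G^*$, part (i) applies. Triggers are never loud, so none is added until all the true arrows other than triggers are present. Before then no decoy is loud. Afterwards every decoy would close a cycle. So only true arrows are added until $G^*$ is reached.

(iii) Let $G$ be a proper subgraph of $G^\dagger$ containing the trigger. It is regular, and all its loud arrows belong to $G^\dagger$. If $G$ lacks part of the initial segment, its first missing arrow lies in $G^\dagger$ and so is admissible, and (i) applies. Otherwise $G$ lacks only the decoy. This weighs at least $1$, while arrows that are not loud weigh less than $\frac34$. In either case the next arrow belongs to $G^\dagger$. ∎

> ⁴ Two familiar ideas are used: parity hides dependence from small sets of variables, and a poor ordering of the variables can make a sparse network dense. For the latter see [Pearl 1988].

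## 3 NEARLY COMPLETE KNOWLEDGE

The guarantee for one missing arrow does not extend to two. For two, the trivial bounds of $N-1$ parents and $\binom N2$ arrows are asymptotically right to within a factor $1-1/k$.

**TWO MISSING ARROWS**
*Fix $k\ge2$ and $0<\varepsilon<1$. There is a bounded family of learnable networks, one for each $N=kn+15$ with $n\ge2$, having at most $k$ parents per node and the following property. There is a graph $G^-$, obtained by deleting two arrows from $G^*$ and satisfying $d(G^-)>1$, and there is an arrow $e\in G^-$, such that whenever $e\in G_0\subseteq G^-$, every graph $G$ in every run from $G_0$ satisfies:*

*(i) $d(G)>(1-\varepsilon)\,d(G^-)$, unless some node has at least $(1-1/k)N-12$ parents;*

*(ii) $d(G)>0$, unless $G$ has at least $(1-1/k)\binom{N-15}{2}$ arrows.*

**Proof.** The network computes a long sum by way of its partial sums. The decoy will force the total to come before all the partial sums, where they can no longer help to express it.

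*The graph.* Put $m=(k-1)n$. After $a$, the backbone is the path

$$c,\ r,\ \circ,\ s,\ f,\ \circ,\ t,\ g,\ u_1,\dots,u_m,\ \circ,\ z_0,z_1,\dots,z_{n+2},\ v.$$

Each $\circ$ is a *spacer*, a node belonging to no circuit. The further arrows are

$$r\to f,\quad r\to g,\quad s\to t,\quad f\to z_{n+1},\quad g\to z_{n+2},\quad z_n\to v,$$

together with $u_j\to z_i$ whenever $1\le i\le n$ and $j\equiv i \pmod n$. Counting $a$ and $a'$, there are $kn+15$ nodes. Each has at most $k$ parents and three children. No node has two parents that are consecutive on the backbone, so (2) holds.

*The trap.* Its inputs are $r,s,t,z_n$, and its gates are

$$f=r+s,\quad g=r+t,\quad z_{n+1}=z_n+f,\quad z_{n+2}=z_{n+1}+g,\quad v=z_{n+2}+z_n.$$

Over $\mathbb F_2$ the nine forms are distinct, and $v=s+t$.

*The sum.* Take $M$ independent copies of the following circuit over $\mathbb F_3$. The inputs are $f,g,u_1,\dots,u_m,z_0$. Each of $z_1,\dots,z_{n+2},v$ is the sum of its true parents. The $z_i$ are thus partial sums with strictly increasing supports. The form $v=2z_n+f+g$ gives every input a non-zero coefficient.

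This circuit is plain. The condition on linear relations is immediate, and the condition on spans has three cases.

- An input and its true parents span no other input. They span no gate either: every gate involves $z_0$ and a further input, whereas $z_0$ has no holder as a parent and no input as a child.
- Let $i\geq1$. A form spanned by the parents of $z_i$ has equal coefficients on the support of $z_{i-1}$ and vanishes outside the support of $z_i$. This excludes all other inputs and partial sums. It excludes $v$ by its support if $i<n+2$, and by its unequal coefficients on $z_0$ and $f$ if $i=n+2$.
- The parents of $v$ span the combinations of $z_n$ and $f+g$. The only holders with such forms are $z_n$, $z_{n+2}$ and $v$.

*The run.* List the arrows by the position of their heads on the backbone, but move the trigger $e=(s\to t)$ to the end. Take all priorities below $\frac12$. Let $G^-$ be $G^*$ without the two arrows into $v$, and let $G^\dagger$ be $G^-$ with the decoy $v\to t$. This graph is acyclic because $v$ has no parents in it. By Control of a Run, the network is learnable and every run from $G_0$ passes through $G^\dagger$.

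The distance $d(G^-)$ is the mutual information between $v$ and its true parents. Adding up the layers at $v$ gives

$$M\log3\le d(G^-)<M\log3+3.$$

Choose $M$ so that $M\log3>(1-\varepsilon)(M\log3+3)$.

*Part (i).* Let $G\supseteq G^\dagger$ be a dag, and consider one copy of the sum. Let $S$ consist of its $m+3$ inputs together with $v$. In $G$, each of $z_1,\dots,z_{n+2}$ is a descendant of every member of $S$. So any holder which is a parent of a member of $S$ lies in $S$.

Any $m+3$ members of $S$ are independent. Hence, if every node has fewer than $m+3$ parents, each member of $S$ has conditional entropy $\log3$ in this layer. The layer has joint entropy $(m+3)\log3$, so by (1) it contributes at least $\log3$ to $d(G)$. Summing over the copies,

$$d(G)\ge M\log3>(1-\varepsilon)\,d(G^-).$$

This applies to $G^\dagger$ itself, and so to all earlier graphs in the run. Since $m+3\ge(1-1/k)N-12$, part (i) follows.

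*Part (ii).* Here we work with the faithful distribution $p^*$. Suppose $d(G)=0$, so that $G\supseteq G^\dagger$. Any ancestral ordering of $G$ contains

$$v,\ u_1,\dots,u_m,\ z_0,\dots,z_n$$

in that order. We look for paths in $G^*$ which are open given the other predecessors of their later endpoint. By (D1) and (D2), the endpoints of such a path are adjacent in $G$.

Any two of the $u_j$ are joined by a path

$$u\to z_i\to\dots\to z_{i'}\leftarrow u',\qquad i\le i'.$$

None of its interior nodes is conditioned on, and its only collider has the conditioned descendant $v$. So all $\binom m2$ such pairs are adjacent.

Likewise, if $u_j\to z_{i'}$ is true and $0\le i<i'$, the path $z_i\to\dots\to z_{i'}\leftarrow u_j$ is open. This gives $(k-1)(1+\dots+n)\ge mn/2$ further adjacencies. The total is at least

$$\frac{m(m+n-1)}2=\Big(1-\frac1k\Big)\binom{kn}2 .\qquad∎$$

The two extreme choices of $G_0$ are worth noting. The agent may know just one true arrow, or all but two. Either way she arrives at $G^\dagger$, and from there it does not help to be told the two missing causal arrows, since each would close a cycle.

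## 4 PARTIAL KNOWLEDGE

With two arrows missing the error is at most a constant number of bits. With less knowledge, the error that resists refinement can be proportional to $N$.

For this I use low-density parity-check matrices. [Gallager 1963], chapter 2, proves the following. For each integer $\rho>3$ there is a $\gamma>0$ such that, for arbitrarily large $m$, some matrix over $\mathbb F_2$ with $m$ columns and $n=3m/\rho$ rows has three ones in each column, $\rho$ ones in each row, and every set of at most $\gamma m$ columns linearly independent. We may assume $\gamma m\ge2$.

The associated *code circuit* has inputs $u_1,\dots,u_n$ and gates $b_1,\dots,b_m$, where $b_j$ is the sum of the three inputs selected by column $j$.

In this section I put two spacers between consecutive named nodes of the backbone from $c$ onwards. All arrows off the backbone join named nodes, so (2) holds. The code circuit is plain, because its inputs have no holders as parents and the columns are distinct and of weight three.

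Suppose that a dag $G$ has $E$ arrows, and that for each $j$ in a set $J$ the node $b_j$ is an ancestor of every $u_i$. Then

$$d(G)\ge |J|-n-\frac{2E}{\gamma m}.\tag{3}$$

Indeed, for $j\in J$ no input is a parent of $b_j$. If $b_j$ has at most $\gamma m-1$ parents, its code bit is therefore independent of theirs. At most $2E/(\gamma m)$ nodes have more parents than that. The layer has joint entropy $n$, so (3) follows from (1).

### 4.1 A Single Arrow

**ONE KNOWN ARROW**
*For each $0<\varepsilon<1$ there are a constant $\beta>0$ and a bounded family of arbitrarily large learnable networks with $d(\emptyset)>\beta N$, each having a true arrow $e$ with the following property. In every run from $\{e\}$, every graph $G$ with at most $\beta N^2$ arrows has*

$$d(G)>(1-\varepsilon)\,d(\emptyset).$$

**Proof.** The backbone has two branches, and the decoy will place one wholly before the other. It begins $c,r,s$ and divides at $s$ into

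$$t,\ f,\ g,\ u_1,\dots,u_n\qquad\text{and}\qquad b_1,\dots,b_m,\ v.$$

Install the basic trap and the code circuit, adding their operand arrows and the trigger $e=(s\to t)$. Choose $\rho$ so that $n\le\varepsilon m/4$. For large $m$ we have $N\le7m$ and $L\le11m$.

List $e_1,e_2$ first, then the rest of the backbone from $c$ outwards, then the remaining operand arrows, and then the trigger. Take all priorities below $\varepsilon/100$.

The code circuit contributes $m$ to $d(\emptyset)$, and the other two circuits contribute $4$. The scaffold contributes less than $(L+2)\omega_1$. Thus for large $m$,

$$m\le d(\emptyset)\le(1+\varepsilon/4)m.$$

Let $G^\dagger$ consist of the backbone, $e_2$, the trigger and the decoy. It is acyclic, as we see by ordering the second branch before the first. It contains both operand arrows of $c$ and none of any other gate. By Control of a Run, the network is learnable and every run from $\{e\}$ passes through $G^\dagger$.

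In $G^\dagger$ every $b_j$ is an ancestor of every $u_i$, by way of $v\to t$. Choose $\beta<1/7$ so small that $2\beta N^2/(\gamma m)\le\varepsilon m/4$. By (3), each dag containing $G^\dagger$ and having at most $\beta N^2$ arrows satisfies

$$d(G)\ge(1-\varepsilon/2)m>(1-\varepsilon)\,d(\emptyset).$$

For large $N$ this includes $G^\dagger$, and so the bound holds for the earlier graphs too. ∎

### 4.2 Arrows Known at Random

So far the agent's knowledge has been chosen to do harm. Williamson's simulations instead model ignorance by deleting arrows at random. Harm can be typical under that kind of ignorance as well.

**RANDOM KNOWLEDGE**
*For each $0<\varepsilon<\frac12$ there are a constant $\beta>0$ and a bounded family of arbitrarily large learnable networks with the following property. Let $G_0$ contain each true arrow independently with probability $\pi$, where $\varepsilon\le\pi\le1-\varepsilon$. With probability at least $1-\exp(-\beta N)$, every graph $G$ with at most $\beta N^2$ arrows in every run from $G_0$ has $d(G)>\beta N$.*

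**Proof.** We give each gate of the code circuit its own trap. The backbone is a path through $c$, then $r_j,s_j,t_j,f_j,g_j$ for $j=1,\dots,m$, then $u_1,\dots,u_n$, and finally $b_1,\dots,b_m$. Install the code circuit and $m$ basic traps, with $b_j$ playing the part of $v$ in the $j$th trap. Add their operand arrows and triggers. Each $b_j$ has six true parents, and $N\le22m$ for large $m$.

List the arrows by the position of their heads, with the triggers moved to the end. Call a true arrow *early* if it is not a trigger and its head comes no later than $u_n$. Give the early arrows priorities between $3$ and $\frac72$, and the others priorities below $\frac12$. The network is learnable by Control of a Run.

Let $J$ be the set of $j$ for which $G_0$ contains $s_j\to t_j$ but no arrow into $b_j$. These events are independent, and each has probability $\pi(1-\pi)^6\ge\theta$, where $\theta=\varepsilon^7$. By the Chernoff bound, $|J|\ge\theta m/2$ with probability at least $1-\exp(-\theta m/8)$. Suppose that this holds.

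A run first completes the early arrows. For while the graph is a subgraph of $G^*$ lacking an early arrow, the arrow chosen weighs more than $3$. By part (i) of Control of a Run it is true or a decoy. Decoys, and true arrows that are not early, weigh less than $2$. So the arrow chosen is early.

Once all early arrows are present, admissible arrows that are not loud weigh less than $\frac34$. At this point the graph is regular and each $b_j$ with $j\in J$ is parentless. As long as these two conditions hold and a decoy $b_j\to t_j$ with $j\in J$ is missing, that decoy is admissible and weighs at least $1$. The arrow chosen is then loud, and so it preserves both conditions.

The run therefore reaches a regular dag $G^\dagger$ containing all these decoys. In it, each $b_j$ with $j\in J$ is an ancestor of every $u_i$.

Choose $\rho$ so that $n\le\theta m/8$. Choose $\beta$ so small that both $\beta N$ and $2\beta N^2/(\gamma m)$ are at most $\theta m/8$. By (3), every dag containing $G^\dagger$ with at most $\beta N^2$ arrows has

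$$d(G)\ge\theta m/4>\beta N.$$

Since $G^\dagger$ has $O(N)$ arrows, for large $N$ the bound holds for it and for all earlier graphs. ∎

A node with $K$ parents needs at least $2^K$ specifiers. So under $\mathcal C_1$ with $K\le\beta N$, or $\mathcal C_2$ with $\kappa\le2^{\beta N}$, the bounds of this section hold for the whole of the run.

## 5 EQUIVALENCE SEARCH

One might blame the algorithm's refusal ever to reverse an arrow. The forward phase of greedy equivalence search is more flexible. Two dags are *equivalent* if they have the same d-separations. At each step the forward phase considers all dags equivalent to the current one, and makes the heaviest addition available in any of them. I consider it with exact weights and no complexity constraints. For a faithful distribution it continues until $d=0$ [Chickering 2002].

One missing arrow is repaired in a single step, by the same argument as in §1. The threshold is again at two.

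**TWO MISSING ARROWS IN EQUIVALENCE SEARCH**
*There are a constant $\beta>0$ and a bounded family of arbitrarily large learnable networks such that:*

*(i) started from $\emptyset$, the forward phase ends at $G^*$;*

*(ii) started from $G^*$ with a certain two arrows deleted, it ends at a graph containing a clique on at least $\beta N$ nodes.*

**Proof.** We arrange that $G^*$ puts one expander before another, while the decoy puts them in the opposite order. A graph that accommodates both arrangements must be dense.⁵

For arbitrarily large even $n$ there is a graph $\Gamma$ on $n$ vertices, of degree bounded by an absolute constant, in which any two disjoint sets of at least $n/8$ vertices are joined by an edge. By the expander mixing lemma, any regular graph whose non-trivial eigenvalues are less than an eighth of its degree in absolute value will do [Hoory et al. 2006].

Take two sets $X,Y$ of $n$ nodes each. The backbone is a path through

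$$c,\ r,\ r',\ s,\ h,\ t,\ X,\ g,\ f,\ w,\ Y,\ v.$$

Put two spacers between consecutive named nodes, including the members of $X$ and $Y$, except that $f$ immediately precedes $w$. Place a copy of $\Gamma$ on each of $X$ and $Y$, directed along the backbone. Add an arrow from $c$ to the spacer after $w$.

Install a trap with inputs $r,r',s,t$ and gates

$$h=r'+s,\quad g=r+t,\quad f=r+r',\quad w=f+g,\quad v=w+h,$$

adding its operand arrows and the trigger $s\to t$. The nine forms are distinct, $v=s+t$, and (2) holds. List the arrows by their heads, with the trigger last, and take all priorities below $\frac12$.

An arrow $x\to y$ is *covered* if $\mathrm{pa}(y)=\mathrm{pa}(x)\cup\{x\}$. A dag with no covered arrow is equivalent only to itself [Chickering 1995]. By (2), in a subgraph of $G^*$ containing $x^-\to x$, no arrow out of $x$ is covered.

(i) The first step joins $a$ and $c$. By the comparison made in Control of a Run, the second step produces $a\to c\leftarrow a'$.

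Now consider any run continuing from this graph. The first arrow into a node is not loud, so it is added as the first missing arrow of the list. All earlier nodes then have their backbone arrows. Hence no graph in the run, up to $G^*$, has a covered arrow. The forward phase thus has no further choices, and the argument of Control of a Run (ii) takes it to $G^*$.

(ii) Let $G^-$ be $G^*$ without $f\to w$ and $g\to w$. The only nodes without a backbone parent in $G^-$ are $a$, $a'$ and $w$. These are parentless, and each of their children has another parent. So $G^-$ has no covered arrow.

In $G^-$ the node $v$ is not a descendant of $t$, so the decoy is admissible. It is also the only loud arrow. The first step therefore produces $G^\dagger=G^-\cup\{v\to t\}$.

Let $G$ be the final graph. Adding an arrow creates no d-separations, so every d-separation in $G$ holds in $G^\dagger$. By (D2) it also holds in $G^*$.

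Fix an ancestral ordering of $G$, and let $o$ be the first member of $X\cup Y$. If $o\in Y$, put $Z=X$ and $F=G^*$. If $o\in X$, put $Z=Y$ and $F=G^\dagger$. In both cases $o$ precedes every member of $Z$ in the ordering, and is a descendant in $F$ of every member of $Z$.

Suppose $x$ precedes $y$ in $Z$, and they are joined by a path of $\Gamma$ whose interior nodes all come after $y$. Given the other predecessors of $y$, this path is open in $F$: no interior node is conditioned on, and every collider has the conditioned descendant $o$. By (D1), $x$ and $y$ are adjacent in $G$.

The subgraph of $\Gamma$ on the last $n/2$ members of $Z$ has a component $C$ with at least $n/8$ vertices. Otherwise its components could be grouped into two sets, each of size at least $n/8$, with no edge between them. Fewer than $n/8$ vertices outside $C$ lack a neighbour in $C$. So at least $3n/8$ of the first $n/2$ members of $Z$ have such a neighbour. Any two of these are joined by a path through $C$, and so they form a clique in $G$. Since $N=6n+O(1)$, the result follows. ∎

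With exact weights, the backward phase of equivalence search would go on to delete the surplus arrows [Chickering 2002]. But it would begin from a network with order $N^2$ arrows and exponentially many specifiers, which an agent with no causal knowledge would never have built.

> ⁵ The final step adapts the argument that sparse graphs without small separators suffer quadratic fill-in under Gaussian elimination. See [Lipton et al. 1979].

## 6 CONCLUSION

Williamson's theorem that adding an arrow never does harm is a statement about single steps, and it cannot be extended to a comparison of whole runs. A correct causal arrow improves the initial network, yet it can turn exact recovery in linearly many steps into near-total failure for quadratically many. Nor can the cost of refinement be bounded in terms of the number of missing arrows, once that number exceeds one. These failures occur even when the independence assumption holds and every variable is observed.

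The examples are worst cases. Their variables are not binary, the perturbations they are shown to tolerate shrink with $N$, and they do not address Williamson's restriction to singly connected graphs. They leave open how often such traps arise in practice. They do suggest a simple precaution, which suffices in every example here: refine both the agent's causal graph and the discrete graph, and keep the better result.
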